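\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\bo}{\boldsymbol}
\newcommand{\be}{\bo e}\newcommand{\bg}{\bo g}\newcommand{\bh}{\bo h}\newcommand{\bl}{\bo l}
\newcommand{\bq}{\bo q}\newcommand{\bu}{\bo u}\newcommand{\bv}{\bo v}\newcommand{\bw}{\bo w}
\newcommand{\bx}{\bo x}\newcommand{\by}{\bo y}\newcommand{\bz}{\bo z}\newcommand{\bone}{\bo 1}
\newcommand{\bxi}{\bo\xi}\newcommand{\bmu}{\bo\mu}\newcommand{\bth}{\bo\vartheta}
\newcommand{\BC}{\bo C}\newcommand{\BE}{\bo E}\newcommand{\BF}{\bo F}\newcommand{\BG}{\bo G}
\newcommand{\BH}{\bo H}\newcommand{\I}{\bo I}\newcommand{\BJ}{\bo J}\newcommand{\BM}{\bo M}
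\newcommand{\BO}{\bo O}\newcommand{\BP}{\bo P}\newcommand{\BQ}{\bo Q}\newcommand{\BR}{\bo R}
\newcommand{\BS}{\bo S}\newcommand{\BT}{\bo T}\newcommand{\BU}{\bo U}\newcommand{\BV}{\bo V}
\newcommand{\BW}{\bo W}\newcommand{\BX}{\bo X}\newcommand{\BY}{\bo Y}\newcommand{\BZ}{\bo Z}
\newcommand{\BXi}{\bo\Xi}\newcommand{\BPi}{\bo\Pi}\newcommand{\BOm}{\bo\Omega}\newcommand{\BGa}{\bo\Gamma}
\newcommand{\BTh}{\bo\Theta}\newcommand{\BSi}{\bo\Sigma}\newcommand{\BDe}{\bo\Delta}
\newcommand{\RR}{\mathbb R}\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\NC}{\mathcal{NC}}\newcommand{\cE}{\mathcal E}\newcommand{\cL}{\mathcal L}\newcommand{\cQ}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\KL}{KL}\DeclareMathOperator{\sm}{softmax}\DeclareMathOperator{\err}{err}

\begin{document}
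\title{\bf A Cubic Dimension Threshold for Neural Collapse and Generalization beyond the Unconstrained Feature Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Most of the theory of neural collapse ($\NC$) rests on the unconstrained feature model (UFM), which discards the inputs. The UFM is exactly a network with a linear feature layer and weight decay, trained on orthonormal inputs. One therefore expects it to be accurate on nearly orthonormal inputs. We prove that under the cross-entropy loss this is false when the number of classes $K$ is large, and we determine what happens instead. For Gaussian mixtures whose dimension $p$ is much larger than the sample size, we show: (a) for unequal class sizes, within-class collapse, self-duality and the minority collapse threshold survive; (b) the simplex does not, since the global minimizer has rank $o(K)$ when $p\ll K^3/\log^2K$; (c) for balanced data, the Gram matrix of the classifier follows a truncated semicircle law with a phase transition exactly at $p=K^3/\log^2K$, and far below it the effective rank is asymptotic to $c_*K^{1/10}p^{3/10}\log^{3/5}K$ with an explicit $c_*$; (d) the pairwise test error is an explicit function of the signal-to-noise ratio and the standard $\NC_2$ metric, and it is asymptotically Bayes optimal if and only if the simplex emerges. The law in (c) extends to the minority collapse regime and to deep nonlinear backbones in the kernel regime.
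\end{abstract}

\section{Introduction}
Classifiers trained far past zero training error tend to reach a simple last-layer geometry, called neural collapse~\cite{PHD20}. Three of its components concern us:
\begin{itemize}
\item $\NC_1$: the features of a class concentrate at their mean;
\item $\NC_2$: the centered class means, and the classifier vectors, form a simplex equiangular tight frame (ETF);
\item $\NC_3$: each classifier vector is aligned with the corresponding mean.
\end{itemize}
The usual explanation treats the features as free variables~\cite{FHLS21,LS22,MPP22,ZDZ21}. In this unconstrained feature model (UFM), Hong and Ling~\cite{HL24} analyzed the cross-entropy loss with imbalanced data. For two class sizes they proved that the minority classes collapse once the square root of their size drops below the total regularization strength, while the majority classes keep an ETF-like structure. They closed by asking for a model that lies between the UFM and a real network, and for a theory relating $\NC$ to generalization. We take up both requests through the following questions.
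\begin{enumerate}[~~~(a)]
\item Which predictions of the UFM remain true when the features are computed from data?
\item How overparameterized must the model be for all of them to hold?
\item What is the geometry of the minimizer before that point?
\item Does a deviation from the ETF cost test accuracy, and how much?
\end{enumerate}

We study a trainable linear feature layer followed by a linear classifier, both with weight decay. Once the input dimension $p$ exceeds the sample size $N$, this model can produce any features. When $p\gg N$ and the class signal is weak, its objective is within a factor $1+o(1)$ of the UFM objective at every point. For a fixed number $K$ of classes the two minimizers then agree in the limit. For growing $K$ they need not.

Our contributions are as follows. (i) For unequal class sizes, $\NC_1$, $\NC_3$ and a data-dependent version of the threshold in~\cite{HL24} hold asymptotically as soon as $p\ge K^\eps N$, and the whole UFM geometry holds if $p\gg K^3$ (Theorem~\ref{thm:stable}). (ii) The exponent $3$ cannot be lowered. We prove a nonasymptotic bound on the rank of the minimizer for arbitrary class sizes, which is $o(K)$ when $p\ll K^3/\log^2K$ (Theorem~\ref{thm:rank}). (iii) For balanced data, and in the minority collapse regime, we find the minimizer to leading order and locate the phase transition with its constant (Theorem~\ref{thm:law} and Corollary~\ref{cor:kernel}). (iv) We compute the test error in terms of the distance to the ETF (Theorem~\ref{thm:test}).

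\subsection{Notation}
Matrices and vectors are boldface. We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the operator, Frobenius, nuclear and largest-entry norms, and $\BX^\dagger$ for the pseudo-inverse. The all-ones matrix is $\BJ$. For a set $A\subseteq\{1,\dots,K\}$ of size $k_A$ with indicator vector $\bone_A$, put $\I_A=\diag(\bone_A)$ and $\BC_A=\I_A-\bone_A\bone_A^\top/k_A$. We write $\BC_K$ when $A$ contains all classes. The letters $c,C$ denote positive constants that may change from line to line; $x\lesssim y$ means $x\le Cy$, and $x\asymp y$ means $x\lesssim y\lesssim x$. The abbreviation w.h.p.\ means with probability tending to one as $K\to\infty$.

\subsection{Organization}
Section~\ref{s:prelim} defines the model and reviews related work. Section~\ref{s:main} states and discusses the theorems, and Section~\ref{s:proof} proves them.

\section{Preliminaries}\label{s:prelim}
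There are $K\ge2$ classes of sizes $n_1\ge\dots\ge n_K\ge1$, and $N=\sum_kn_k$. The inputs $\bx_{ki}\in\RR^p$ are the columns of $\BX$, and $\BY\in\RR^{K\times N}$ holds their one-hot labels. The loss is $\ell_{CE}(\bz,\be_k)=\log\sum_je^{z_j}-z_k$, summed over columns when applied to matrices.

\subsection{From the unconstrained feature model to a model with data}
Fix a width $d\ge K$. With $\BW=[\bw_1,\dots,\bw_K]\in\RR^{d\times K}$ and $\BV\in\RR^{d\times p}$, we minimize
\begin{equation}\label{eq:model}
\cL(\BW,\BV)=\ell_{CE}(\BW^\top\BV\BX,\BY)+\frac\lambda2\left(\|\BW\|_F^2+\|\BV\|_F^2\right).
\end{equation}
The averaged loss with weight decay parameters $\lambda_W,\lambda_V$ reduces to~\eqref{eq:model} by rescaling, with $\lambda=N\sqrt{\lambda_W\lambda_V}$. Thus $\lambda$ plays the role of $N\lambda_Z$ in~\cite{HL24}. The features are $\BH=\BV\BX$, with class means $\bar\BH=[\bar\bh_1,\dots,\bar\bh_K]$. If $\BG=\BX^\top\BX$ is invertible, every $\BH$ is attainable, and the cheapest choice $\BV=\BH\BX^\dagger$ turns~\eqref{eq:model} into
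\begin{equation}\label{eq:gram}
\cL_{\BG}(\BW,\BH)=\ell_{CE}(\BW^\top\BH,\BY)+\frac\lambda2\left(\|\BW\|_F^2+\Tr(\BH\BG^{-1}\BH^\top)\right).
\end{equation}
The bias-free UFM is the case $\BG=\I_N$. If the inputs first pass through a frozen or linearized backbone, then $\BG$ is the kernel matrix of that backbone.

Our data are a Gaussian mixture with random means:
\begin{equation}\label{eq:data}
\bx_{ki}=\bmu_k+\bo\epsilon_{ki},\qquad\bmu_k\sim\mathcal N(0,\rho\I_p/p),\qquad\bo\epsilon_{ki}\sim\mathcal N(0,\I_p/p),
\end{equation}
all independent, where $\rho\ge0$. Define
\begin{equation}\label{def:Xi}
m_k=n_k+\rho n_k^2,\qquad\gamma_k=\sqrt{m_k}/n_k,\qquad\BXi=[\bxi_1,\dots,\bxi_K]=\BX\BY^\top\diag(m_k)^{-1/2}.
\end{equation}
We call $m_k$ the \emph{effective size} of class $k$. The entries of $\BXi$ are i.i.d.\ $\mathcal N(0,1/p)$, and the mean input of class $k$ is $\bar\bx_k=\gamma_k\bxi_k$.

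\subsection{Neural collapse}
\paragraph{$\NC$ in the UFM:} For balanced data the ETF is the global minimizer~\cite{FHLS21,LS22,ZDZ21}. Minority collapse was discovered in~\cite{FHLS21}, and its threshold was found in~\cite{HL24}. Other imbalanced settings are treated in~\cite{DTNH24,LXSH26,TKV22}. Low-dimensional optima are known when one imposes $d<K-1$~\cite{JZW24} or adds further layers~\cite{GK24,GKT26,SML24}. Neither cause is present here: our width is at least $K$, and on orthonormal balanced inputs our minimizer is an exact ETF.

\paragraph{$\NC$ with data:} The closest earlier work is~\cite{THN23}, which perturbs the UFM under the square loss by tying the features to a given matrix. Collapse has also been derived for block-structured tangent kernels~\cite{SWG23}, for wide networks ending in linear layers under the square loss~\cite{JSWM24}, and for residual networks of growing depth on a fixed dataset~\cite{SLM25}. In~\cite{HL24b}, shallow ReLU networks are trained with a penalty on the activations, so that collapse becomes a feasibility question and $p\ge N$ suffices; weight decay is left open there. We know of no earlier result that locates the dimension at which the cross-entropy UFM becomes accurate under weight decay as $K$ grows.

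\paragraph{$\NC$ and generalization:} The experiments in~\cite{HBN22} question whether the two are related. Within-class variability enters the transfer bounds of~\cite{GGH22}, and~\cite{HL24b} studies collapsed binary classifiers. Precise test errors on Gaussian mixtures are known for fixed $K$~\cite{LSG21}, and~\cite{WMT21} treats overparameterized one-layer multiclass classifiers. These works do not express the test error through the distance to the ETF.

\section{Main results}\label{s:main}
Throughout, $(\BW,\BV)$ is a global minimizer of~\eqref{eq:model} for the data~\eqref{eq:data}.

\begin{definition}[\bf Many-class regime]\label{def:regime}
The majority classes are $A=\{k:\sqrt{m_k}>\lambda\}$, and the remaining classes form the minority $B$. Fix $\eps\in(0,1/2)$. In the many-class regime $K\to\infty$, and the parameters $p,\rho,\lambda,n_k$ may vary with $K$ subject to
\[
K^\eps N\le p\le K^{1/\eps},\qquad k_A\ge\eps K,\qquad\lambda\ge\eps\sqrt{m_1},\qquad\left|\sqrt{m_k}/\lambda-1\right|\ge\eps\ \text{ for all }k.
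\]
In this regime constants may depend on $\eps$.
\end{definition}

We begin with the predictions of the UFM that survive.

\begin{theorem}\label{thm:stable}
In the many-class regime, let $d_k=\gamma_k^{-1}\log K$ for $k\in A$ and $d_k=0$ for $k\in B$. The following hold w.h.p.
\begin{enumerate}[(a)]
\item {\bf (Within-class collapse and self-duality)}
\[
\|\BH-\bar\BH\BY\|_F^2\lesssim\frac Np\|\BH\|_F^2,\qquad\sum_k\|\gamma_k^{-1}\bar\bh_k-\bw_k\|^2=o(\|\BW\|_F^2).
\]
\item {\bf (Minority collapse threshold)} $\sum_k\left|\|\bw_k\|^2-d_k\right|=o(\sum_kd_k)$.
\item {\bf (UFM geometry)} If $p/K^3\to\infty$, then $\|\BW^\top\BW-\diag(d_k)\|_F=o(\|\diag(d_k)\|_F)$.
\end{enumerate}
\end{theorem}

The proof applies also to the UFM itself (orthonormal inputs and $m_k=n_k$), so $\diag(d_k)$ is its leading-order prediction. By (b), the threshold $\sqrt{n_B}=N\lambda_Z$ of~\cite{HL24} becomes $\sqrt{n_k+\rho n_k^2}=\lambda$, in an averaged sense. Part (c) asks for far more than $p\gg N$. The next theorem, which does not assume Definition~\ref{def:regime}, shows that this is unavoidable.

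\begin{theorem}[\bf Rank bound for arbitrary class sizes]\label{thm:rank}
There is a universal constant $C$ such that, for all class sizes, all $\rho\ge0$, all $0<\lambda\le\sqrt{m_1}$ and all $p\ge4N+100$,
\[
\E\left[\rank(\BW)^3\right]\le C\,\frac{\sqrt{m_1}}{\max\{1,\lambda\}}\,K\left(\sqrt{Kp}+N\right)\log\frac{K\sqrt{m_1}}{\lambda}.
\]
\end{theorem}

Suppose that $\lambda\asymp\sqrt{m_1}$ and $N=o(K^2/\log K)$, or that $m_1$ is bounded and $\lambda\ge K^{-C}$. Then $p=o(K^3/\log^2K)$ forces the classifier and the features into a subspace of dimension $o(K)$, whatever the width.

To describe the minimizer itself, we need one parameter:
\begin{equation}\label{def:kappa}
\kappa=\frac{K\nu}{\log K},\qquad\text{where }\nu=\sqrt{\frac{k_A-1}{p}}.
\end{equation}
Let $\mathsf t$ have the semicircle density $\frac2\pi\sqrt{1-t^2}$ on $[-1,1]$. Define $\theta=\theta(\kappa)<1$ and $\chi(\kappa)\in(0,1)$ by
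\[
\kappa\,\E(\mathsf t-\theta)_+=1,\qquad\chi(\kappa)=\frac{\E(\mathsf t-\theta)_+}{\sqrt{\E(\mathsf t-\theta)_+^2}}.
\]
We measure the geometry by the effective rank and by the $\NC_2$ metric of~\cite{ZDZ21}, taken relative to the ETF on $A$:
\[
r_{\rm eff}=\frac{(\Tr\BW^\top\BW)^2}{\|\BW^\top\BW\|_F^2},\qquad\NC_2=\left\|\frac{\BW^\top\BW}{\|\BW^\top\BW\|_F}-\frac{\BC_A}{\sqrt{k_A-1}}\right\|_F.
\]
Finally, take the SVD of the centered majority means, with $\omega_1\ge\omega_2\ge\cdots$, and threshold it at a level $\tau>0$:
\begin{equation}\label{def:Ztau}
\BXi\BC_A=\sum_{i=1}^{k_A-1}\omega_i\bv_i\bu_i^\top,\qquad\BZ_\tau=K\sum_{i=1}^{k_A-1}\left(1-\frac\tau{\omega_i}\right)_+\bu_i\bu_i^\top.
\end{equation}

\begin{theorem}[\bf The minimizer and its phase transition]\label{thm:law}
In the many-class regime, suppose that all majority classes have the same size. If $B\ne\emptyset$, its class sizes are arbitrary but we assume $p\ge K^2$. The following hold w.h.p.
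\begin{enumerate}[(a)]
\item {\bf (Thresholding formula)} Let $\tau$ be the unique solution of
\begin{equation}\label{eq:tau}
k_A^{-1}\Tr\BZ_\tau=\log\left(K(\tau\sqrt{m_1}/\lambda-1)\right).
\end{equation}
Then $\|\gamma_1\BW^\top\BW-\BZ_\tau\|_F+\|\gamma_1\BW^\top\BV-\BZ_\tau\BXi^\top\|_F\le K^{-c}\|\BZ_\tau\|_F$.
\item {\bf (Truncated semicircle law)} If $\kappa\to\kappa_0\in(0,\infty)$, the empirical distribution of the $k_A$ largest eigenvalues of $\gamma_1\BW^\top\BW/\log K$ converges to the law of $\kappa_0(\mathsf t-\theta(\kappa_0))_+$. For $\kappa_0\le1$ this is the law of $1+\kappa_0\mathsf t$. For $\kappa_0>1$ it has an atom at zero.
\item {\bf (Effective rank)} Without any assumption on $\kappa$,
\[
r_{\rm eff}=(1+o(1))\,\chi(\kappa)^2k_A,\qquad1-\tfrac12\NC_2^2=(1+o(1))\,\chi(\kappa).
\]
Here $\chi(\kappa)^2=(1+\kappa^2/4)^{-1}$ for $\kappa\le1$, and $\chi(\kappa)^2\sim c_*\kappa^{-3/5}$ as $\kappa\to\infty$, where $c_*=\frac74\big(\frac{8\sqrt2}{15\pi}\big)^{2/5}\approx0.99$. In particular, $\NC_2\to0$ if and only if $\kappa\to0$.
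\end{enumerate}
\end{theorem}

For balanced data the transition $\kappa=1$ is at $p\sim K^3/\log^2K$, and far below it
\[
r_{\rm eff}\sim c_*K^{1/10}p^{3/10}\log^{3/5}K.
\]
The expression $K^3/\log^2K$ is about $190$ for $K=10$ and about $2\times10^7$ for $K=1000$. Since $\rank(\BW)\ge r_{\rm eff}$, the condition on $p$ after Theorem~\ref{thm:rank} is sharp, logarithm included. With minority classes the transition is at $p\sim k_AK^2/\log^2K$, so classes that are never learned still distort the simplex of the majority.

The intuition comes from the threshold in~\cite{HL24}. A majority class lowers its residual probability $\alpha_k$ until $\alpha_k\sqrt{m_k}\approx\lambda$. After this reweighting, all majority classes sit at the collapse threshold at once. Only the curvature of the softmax holds an off-diagonal prediction in place, and that curvature is of order $1/K$. Input correlations, of operator norm about $\nu$, are therefore multiplied by $K$, and they compete with a diagonal of size $\log K$. For large $\kappa$ the solution retreats to the spectral edge. The same edge count produces the exponent $2/5$ in vector spin glasses~\cite{AM04}.

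The square loss has no such amplification. Let $\rho=0$ and $\|\BG-\I\|\le\delta\le1/2$. The objective $\frac12\|\BZ-\BY\|_F^2+\lambda\|\BZ\BG^{-1/2}\|_*$ is $1$-strongly convex, is within a factor $1+O(\delta)$ of its UFM version, and has minimum at most $N/2$. The two minimizers thus differ by $O(\delta N)$ in squared norm, while the UFM minimizer has squared norm $\sum_k(\sqrt{n_k}-\lambda)_+^2\asymp N$. There $p\gg N$ is enough.

A nonlinear backbone in the kernel regime changes only the constant in the threshold. On normalized inputs, the conjugate and tangent kernels of infinitely wide fully connected networks, of any depth, are power series with nonnegative coefficients in the inner product~\cite{DFS16,JGH18}.

\begin{corollary}[\bf Nonlinear backbones]\label{cor:kernel}
Fix $\phi(t)=\sum_{l\ge0}c_lt^l$ with $c_l\ge0$ and $c_1>0$, scaled so that $\sum_{l\ge1}c_l=1$. In the many-class regime, let the data be balanced, with $\rho=0$ and $p\ge K^{1+\eps}N$. Let $\BG$ be the kernel matrix of $\phi(\langle\bx,\bx'\rangle/\|\bx\|\|\bx'\|)$. Then every minimizer of~\eqref{eq:gram} satisfies Theorem~\ref{thm:law}(b) and (c) with $\kappa$ replaced by $c_1\kappa$.
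\end{corollary}

We turn to test data. Draw distinct $k,j\in A$ uniformly, and draw a fresh sample $\bx$ of class $k$. For a classifier with scores $z_1(\bx),\dots,z_K(\bx)$, let
\[
\err_{\rm pair}=\PP\big(z_j(\bx)\ge z_k(\bx)\big),\qquad\err_{\rm top}=\PP\Big(\max_{l\in A\setminus\{k\}}z_l(\bx)\ge z_k(\bx)\Big),
\]
where the probability also covers the means and the training set. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}[\bf $\NC_2$ and generalization]\label{thm:test}
In the setting of Theorem~\ref{thm:law}, let $\rho>0$ and define the signal-to-noise ratio $s>0$ by $s^2=\rho^2n_1p/(1+\rho+\rho n_1)$.
\begin{enumerate}[(a)]
\item The Bayes classifier has $\err_{\rm pair}=\Phi(-s/\sqrt2)+o(1)$. The trained network has
\[
\err_{\rm pair}=\Phi\left(-\frac{s\,\chi(\kappa)}{\sqrt2}\right)+o(1),\quad\text{which w.h.p.\ equals}\quad\Phi\left(-\frac s{\sqrt2}\Big(1-\frac{\NC_2^2}2\Big)\right)+o(1).
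\]
\item If $(2+\eps)\log K\le s^2\le(2-\eps)\chi(\kappa)^{-2}\log K$, then $\err_{\rm top}\to0$ for the Bayes classifier and $\err_{\rm top}\to1$ for the trained network.
\end{enumerate}
\end{theorem}

So at any fixed $s$, the pairwise error is asymptotically Bayes optimal exactly when $\NC_2\to0$. For balanced data with $p\le K^{3-\eps}$, the endpoints of the interval in (b) differ by a power of $K$. Throughout this interval the network satisfies $\NC_1$ and $\NC_3$ and misclassifies almost every test point, although the task is solvable.

We close with the limits of these results. They concern global minimizers without a bias, and we report no experiments. They use that the feature layer is linear and has weight decay; nonnegative or normalized features, and backbones that learn their kernel, may behave differently. Theorem~\ref{thm:law} determines the effective rank, whereas for the exact rank at large $\kappa$ we have only the lower bound $r_{\rm eff}$ and Theorem~\ref{thm:rank}. The exact law for unequal majority sizes, and the regime $p\lesssim N$, remain open.

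\section{Proof}\label{s:proof}
\subsection{Basic facts}
As in~\cite{HL24,ZDZ21}, we use the variational formula for the nuclear norm~\cite[Lemma 5.1]{RFP10}. It shows that $\BTh=\BW^\top\BV$ minimizes $\ell_{CE}(\BTh\BX,\BY)+\lambda\|\BTh\|_*$. If $\BTh=\BU\BSi\BO^\top$ is the compact SVD, then $\BW=\BSi^{1/2}\BU^\top$ and $\BV=\BSi^{1/2}\BO^\top$, up to an isometric embedding into $\RR^d$. Replacing $\BW$ by $\BW\BC_K$, or $\BV$ by $\BV\BX\BX^\dagger$, leaves the loss unchanged. Hence $\BW\bone_K=0$, and the columns of $\BO$ lie in the range of $\BX$. The loss is strictly convex in centered predictions, so $\BTh$ is unique. If $\BP$ is the columnwise softmax of $\BTh\BX$, first-order optimality gives
\begin{equation}\label{eq:kkt}
\|(\BY-\BP)\BX^\top\|\le\lambda.
\end{equation}

We use three facts about a $p\times n$ matrix with i.i.d.\ $\mathcal N(0,1/p)$ entries and singular values $s_1\ge\dots\ge s_n$.
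\begin{enumerate}[(G1)]
\item We have $\max_i|s_i-1|\le\sqrt{n/p}+u$ with probability at least $1-2e^{-pu^2/2}$~\cite[Corollary 5.35]{V12}.
\item If $p\ge n+4$ and $u\ge1$, then $\PP(s_n^{-1}\ge eup/(p-n+1))\le u^{-(p-n)}$~\cite[Proposition 10.4]{HMT11}. In particular $\E s_n^{-40}\le C$ when $p\ge4n+100$.
\item Let $2n\le p\le n^C$ and fix $\delta>0$. With probability tending to one as $n\to\infty$, every $s_i^2$ is within $\sqrt{n/p}\,n^{-2/3+\delta}$ of the upper $i/n$ quantile of the Marchenko--Pastur law with ratio $n/p$~\cite[Theorem 2.10]{BEKYY14}.
\end{enumerate}

Put $\BGa=\I_N+\rho\BY^\top\BY$. Then $\BX_0=\BX\BGa^{-1/2}$ has i.i.d.\ $\mathcal N(0,1/p)$ entries. Let $\BG_0=\BX_0^\top\BX_0$, $\BOm=\BG_0^{-1}$ and $\BF=\BV\BX_0$. By~\eqref{eq:gram}, the pair $(\BW,\BF)$ minimizes
\begin{equation}\label{eq:white}
\mathcal F(\BW,\BF;\BOm)=\ell_{CE}(\BW^\top\BF\BGa^{1/2},\BY)+\frac\lambda2\left(\|\BW\|_F^2+\Tr(\BF\BOm\BF^\top)\right).
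\end{equation}
The next lemma is a quantitative form of the averaging argument in~\cite{HL24}. Let $\BPi_Y=\BY^\dagger\BY$ be the projection that averages within classes.

\begin{lemma}\label{lem:nc1}
The matrix $\BF_\perp=\BF(\I-\BPi_Y)$ satisfies $\|\BF_\perp\|_F\le2\|\BG_0\|\|\BOm-\I\|\|\BF\|_F$.
\end{lemma}
\begin{proof}
Since $\BPi_Y$ commutes with $\BGa$, Jensen's inequality shows that replacing $\BF$ by $\BF\BPi_Y$ does not increase the loss. So it cannot decrease the penalty. Expanding the penalty and using $\BF_\perp\BPi_Y=0$ gives $\|\BF_\perp\|_F^2/\|\BG_0\|\le\Tr(\BF_\perp\BOm\BF_\perp^\top)\le-2\Tr(\BF_\perp(\BOm-\I)\BPi_Y\BF^\top)$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}
In the spirit of Stein's method, we perturb the data without changing their law, so that the expected optimal value stays the same. A minimizer of rank $r$ has about $r^2/2$ directions of low curvature in which it can profit from the perturbation, and this limits $r$. Constants in this subsection are universal.

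\paragraph{Step 1: a norm bound.} Let $a=\log(K\sqrt{m_1}/\lambda)\ge\log2$ and $b=a\sum_k\gamma_k^{-1}$. The competitor $a\BY\BX^\dagger$ has predictions $a\BY$, so its loss is at most $NKe^{-a}\le\lambda\sum_k\gamma_k^{-1}$. The rows of $\BY\BGa^{-1/2}$ are orthogonal with norms $\gamma_k^{-1}$, so its nuclear norm is at most $\|\BOm\|^{1/2}b$. Also $\|\BGa\|/\gamma_k\le\|\BGa\|/\gamma_1=\sqrt{m_1}$. Hence
\begin{equation}\label{eq:apriori}
\|\BF\|_F^2\le\|\BG_0\|\|\BTh\|_*\le\|\BG_0\|(2+\|\BOm\|^{1/2})\,b,\qquad\|\BGa\|\,b\le aK\sqrt{m_1}.
\end{equation}

\paragraph{Step 2: the perturbation.} Let $\BX'$ be an independent copy of $\BX_0$, and let $\E'$ be the expectation over $\BX'$ alone. Put $\BX_t=\BX_0\cos t+\BX'\sin t$ and $\BOm_t=(\BX_t^\top\BX_t)^{-1}$, which has the law of $\BOm$. With $\dot\BG=\BX_0^\top\BX'+\BX'^\top\BX_0$, the resolvent identity gives
\[
\BOm_t=\BOm-t\BOm\dot\BG\BOm+t^2\BOm^{(2)}+O(t^3),\qquad\BOm^{(2)}=\BOm\dot\BG\BOm\dot\BG\BOm-\BOm(\BX'^\top\BX'-\BG_0)\BOm.
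\]
The remainder is at most $|t|^3(1+\|\BOm\|)^3(1+\|\BOm_t\|)$ times a polynomial in $\|\BX_0\|$ and $\|\BX'\|$. Since $\E'\dot\BG\BOm\dot\BG=p^{-1}((\Tr\BOm)\BG_0+(N+2)\I)$, we have
\begin{equation}\label{eq:drift}
\E'\BOm^{(2)}=\BOm-\BOm^2+p^{-1}\left((\Tr\BOm)\BOm+(N+2)\BOm^2\right).
\end{equation}

Let $r=\rank(\BW)$, and take $\BW=\BSi^{1/2}\BU^\top$ and $\BF=\BSi^{1/2}\BO^\top\BX_0$. Then
\[
\BF\BOm\dot\BG\BOm\BF^\top=\BSi^{1/2}\BS\BSi^{1/2},\qquad\BS=\BO^\top\BX'\BX_0^\dagger\BO+(\BO^\top\BX'\BX_0^\dagger\BO)^\top\in\RR^{r\times r}.
\]
Let $\mathcal G$ be the event that the singular values of $\BX_0$ lie in $[1/4,2]$, and let $\mathcal G_\delta=\mathcal G\cap\{r\ge1,\ \BSi\succeq\delta\I\}$. Let $\beta\ge0$ be a bounded function of $\BX_0$ that vanishes outside $\mathcal G_\delta$. Multiply both $\BW$ and $\BF$ on the left by $\I+\frac{t\beta}2\BSi^{-1/2}\BS\BSi^{-1/2}$, and let $\BQ$ be the square of this matrix. The objective~\eqref{eq:white} at $\BOm_t$ becomes
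\[
\ell_{CE}(\BW^\top\BQ\BF\BGa^{1/2},\BY)+\frac\lambda2\Tr\left(\BQ(\BW\BW^\top+\BF\BOm_t\BF^\top)\right).
\]
With $\BOm$ in place of $\BOm_t$, this function of $\BQ\succ0$ is minimized at $\I$, so its derivative vanishes there. The displayed quantity therefore exceeds $\min\mathcal F(\cdot\,;\BOm)$ by
\[
-\frac{\lambda t}2\Tr(\BSi\BS)+\frac{t^2}2\left(\beta^2\mathcal H-\lambda\beta\|\BS\|_F^2+\lambda\Tr(\BF\BOm^{(2)}\BF^\top)\right)+O(t^3),
\]
where $\mathcal H$ is the second derivative of the loss in the direction $\BU\BS\BO^\top\BX$. The remainder is $O(t^3)$ in $L^1$, by (G2), by~\eqref{eq:apriori}, and because $\ell_{CE}$ has bounded third derivatives. The excess has nonnegative expectation, because $\min\mathcal F(\cdot\,;\BOm_t)$ and $\min\mathcal F(\cdot\,;\BOm)$ are bounded and have the same law. Using $\E'\BS=0$ and letting $t\to0$, we get
\begin{equation}\label{eq:stein}
\E\left[\lambda\beta\|\BS\|_F^2-\beta^2\mathcal H\right]\le\lambda\,\E\Tr(\BF\BOm^{(2)}\BF^\top).
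\end{equation}

\paragraph{Step 3: the left side.} On $\mathcal G$, for all $\bu,\bv\in\RR^r$,
\[
\E'\|\BS\|_F^2=\frac{2(r+1)}p\|\BX_0^\dagger\BO\|_F^2\ge\frac{r^2}{2p},\qquad\E'(\bu^\top\BS\bv)^2\le\frac{64}p\|\bu\|^2\|\bv\|^2.
\]
The Hessian of $\ell_{CE}$ is a variance under the softmax, so
\[
\mathcal H\le\sum_{k,i}\sum_{j\ne k}P_{j,ki}\left((\be_j-\be_k)^\top\BU\BS\BO^\top\bx_{ki}\right)^2.
\]
By~\eqref{eq:kkt}, $\sum_{j\ne k}P_{j,ki}\le\min\{1,4\lambda\}$ on $\mathcal G$. Also $\|\BO^\top\BX\|_F^2\le4r\|\BGa\|$. Thus $\E'\mathcal H\lesssim\min\{1,\lambda\}\|\BGa\|r/p$. Choose $\beta=c\max\{1,\lambda\}r/\|\BGa\|$ on $\mathcal G_\delta$, with $c$ small, and let $\delta\to0$. Then~\eqref{eq:stein} yields
\begin{equation}\label{eq:r3}
\E[r^3\bone_{\mathcal G}]\lesssim\frac{p\|\BGa\|}{\max\{1,\lambda\}}\,\E\Tr(\BF\BOm^{(2)}\BF^\top).
\end{equation}

\paragraph{Step 4: the right side.} We have $\BOm-\BOm^2=(\BG_0-\I)-(\BG_0-\I)^2(\BG_0+\I)\BOm^2$ and
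\[
\Tr(\BF(\BG_0-\I)\BF^\top)\le\|\BPi_Y(\BG_0-\I)\BPi_Y\|\|\BF\|_F^2+3\|\BG_0-\I\|\|\BF\|_F\|\BF_\perp\|_F.
\]
By (G1), the two operator norms are $O(\sqrt{K/p})$ and $O(\sqrt{N/p})$ in every fixed $L^q$. Combine this with Lemma~\ref{lem:nc1}, \eqref{eq:apriori}, \eqref{eq:drift} and (G2). H\"older's inequality gives $\E\Tr(\BF\BOm^{(2)}\BF^\top)\lesssim b(\sqrt{K/p}+N/p)$. The theorem follows from~\eqref{eq:r3} and~\eqref{eq:apriori}, since $\E[r^3\bone_{\mathcal G^c}]\le2K^3e^{-p/32}\le C$.\qed

\subsection{A dual certificate}
From now on we work in the many-class regime, and we write $n=n_1$, $\gamma=\gamma_1$ and $\beta_k=\gamma_k/\gamma$. Definition~\ref{def:regime} implies
\[
\nu\le K^{-\eps/2},\qquad\lambda\asymp n\gamma,\qquad N\asymp nK,\qquad\text{and}\qquad n_k\asymp n,\quad1\le\beta_k\lesssim1\quad\text{for }k\in A.
\]
Let $\tau=1+o(1)$ satisfy $\tau\le\omega_1$, and suppose that all entries of $\BZ_\tau$ are at least $-1/2$. Put $\alpha_k=\lambda/(\tau\sqrt{m_k})\in[c,1-c]$ for $k\in A$, and $\alpha_k=1$ for $k\in B$. Our certificate consists of the probability vectors and logits
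\begin{equation}\label{def:q}
\bq_k=(1-\alpha_k)\be_k+\frac{\alpha_k}K(\bone_K+\BZ_\tau\be_k),\qquad\bl_k=\log(K\bq_k/\alpha_k)\ \text{ (entrywise)}.
\end{equation}
For a matrix $\BZ=\BC_A\BZ\BC_A\succeq0$, define a candidate solution and its mismatch with the certificate:
\begin{equation}\label{def:eta}
\BTh_Z=\gamma^{-1}\BZ(\BXi\BC_A)^\dagger,\qquad\eta=\max_k\|\beta_k\BZ\be_k-\bl_k\|_\infty+\max_{k,i}\|\BTh_Z\bx_{ki}-\beta_k\BZ\be_k\|_\infty.
\end{equation}
Let $\BPi=\sum_i\bv_i\bv_i^\top$, $\BW_\perp=\BW(\I-\BC_A)$ and $\BV_\perp=\BV(\I-\BPi)$. We measure errors in the predictions by
\[
\Psi(\BDe)=\sum_{k\in A}\Big[\psi(\Delta_{kk})+\frac1K\sum_{j=1}^K\psi(\Delta_{jk})\Big],\qquad\psi(t)=\sqrt{1+t^2}-1.
\]
The function $\psi$ is even and convex. It satisfies $\psi(t+t')\le2\psi(t)+2\psi(t')$, $\psi(t)\le|t|\le1+\psi(t)$ and $t^2=\psi(t)(\psi(t)+2)$.

The next proposition is deterministic. It holds for any input matrix, with $\BXi$ defined by~\eqref{def:Xi}.

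\begin{proposition}\label{prop:cert}
Assume that $\max_i|\omega_i-1|\lesssim\nu$ and, if $B\ne\emptyset$, that $\|\BXi^\top\BXi-\I\|\lesssim\nu$. Let $\tau$ and $\BZ$ be as above, with $\|\BZ\|_\infty\lesssim\log K$, and let $\cE$ satisfy
\begin{equation}\label{def:E}
K\eta^2+\nu\sum_{i:\,\omega_i<\tau}\bu_i^\top\BZ\bu_i+K\log K\left(\frac{\|\BZ_\tau\|^2}{K^2}+\nu^2\bone_{B\ne\emptyset}\right)\le\cE\le K.
\end{equation}
Let $(\BW,\BV)$ be any pair with $\BW\bone_K=0$ and $\cL(\BW,\BV)\le\min\cL+n\cE$. Put $\BTh=\BW^\top\BV$ and $\BM=\tau\gamma\BW^\top\BW$. Then:
\begin{enumerate}[(a)]
\item $\gamma\left(\|\BV\BXi\BC_A-\tau\BW\|_F^2+\|\BW_\perp\|_F^2+\|\BV_\perp\|_F^2\right)\lesssim\cE$;
\item $\Psi(\BDe)\lesssim\cE$, where $\BDe\be_k=\log\sm(\BTh\bar\bx_k)-\log\bq_k$;
\item $\|\BM-\BZ\|_F^2+\gamma^2\|\BTh-\BTh_Z\|_F^2+\left(\sum_k|M_{kk}-Z_{kk}|\right)^2\lesssim\cE K\log K$.
\end{enumerate}
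\end{proposition}

\begin{proof}
\textbf{An exact decomposition.} For a probability vector $\bq$ with entropy $H(\bq)$, we have $\ell_{CE}(\bz,\be_k)=H(\bq)+\KL(\bq\|\sm(\bz))-\langle\be_k-\bq,\bz\rangle$. Summing over the samples gives, for every $(\BW,\BV)$,
\begin{equation}\label{eq:gap}
\cL(\BW,\BV)-\sum_kn_kH(\bq_k)=\sum_{k,i}\KL(\bq_k\|\sm(\BTh\bx_{ki}))+\cQ,
\end{equation}
where
\[
\cQ=\frac\lambda2(\|\BW\|_F^2+\|\BV\|_F^2)-\langle\BW\BR,\BV\rangle,\qquad\BR=(\BC_K-\BZ_\tau/K)\BT\BXi^\top,\qquad\BT=\diag(\alpha_k\sqrt{m_k}).
\]
Because $\BT\BC_A=\BC_A\BT=(\lambda/\tau)\BC_A$, the matrix $\BR$ splits into
\[
\BC_A\BR=\lambda\sum_ig_i\bu_i\bv_i^\top\quad\text{with }g_i=\min\{1,\omega_i/\tau\},\qquad\BR_1:=(\I-\BC_A)\BR=\BC_K\BT(\I-\BC_A)\BXi^\top.
\]
Consequently $\cQ=\cQ_0+\frac\lambda2(\|\BW_\perp\|_F^2+\|\BV_\perp\|_F^2)-\langle\BW_\perp\BR_1,\BV\rangle$, where
\[
\cQ_0=\frac\lambda2\sum_i\left[g_i\|\BW\bu_i-\BV\bv_i\|^2+(1-g_i)(\|\BW\bu_i\|^2+\|\BV\bv_i\|^2)\right]\ge0.
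\]
If $B=\emptyset$, then $\BR_1=0$. Otherwise, write a unit vector in the range of $\I-\BC_A$ as $\bx=t\bone_A/\sqrt{k_A}+\by$, with $\by$ supported on $B$. The entries of $\BT$ on $B$ are at most $(1-\eps)\lambda$, and $\|\BC_K\bone_A\|^2\le(1-\eps)k_A$. So
\[
\|\BC_K\BT\bx\|\le(1+o(1))\lambda\min\left\{\sqrt{1-\eps\|\by\|^2},\ \sqrt{1-\eps}+\|\by\|\right\}\le(1-c)\lambda,
\]
and $\|\BR_1\|\le(1-c)\lambda$. Moreover $\|\BR_1\BPi\|\lesssim\lambda\nu$, since $\|(\I-\BC_A)\BXi^\top\BXi\BC_A\|\lesssim\nu$. In both cases, Young's inequality gives
\begin{equation}\label{eq:Qlow}
\cQ\ge\cQ_0+c\lambda(\|\BW_\perp\|_F^2+\|\BV_\perp\|_F^2)-C\lambda\nu^2\bone_{B\ne\emptyset}\|\BV\|_F^2.
\end{equation}

\textbf{The gap is small.} Evaluate~\eqref{eq:gap} at $\BW_Z=(\tau\gamma)^{-1/2}\BZ^{1/2}$ and $\BV_Z=\tau\BW_Z(\BXi\BC_A)^\dagger$, for which $\BW_Z^\top\BV_Z=\BTh_Z$. The Hessian of $\ell_{CE}$ is a variance, so $\KL(\sm(\bz)\|\sm(\bz'))\le\frac12\|\bz-\bz'\|_\infty^2$. The first sum in~\eqref{eq:gap} is therefore at most $N\eta^2/2$. The perpendicular parts of this pair vanish, and hence
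\[
\cQ=\frac\lambda{2\tau\gamma}\sum_i\bu_i^\top\BZ\bu_i\left(1+\frac{\tau^2}{\omega_i^2}-\frac{2g_i\tau}{\omega_i}\right).
\]
If $\omega_i\ge\tau$, the bracket is $(1-\tau/\omega_i)^2\le\|\BZ_\tau\|^2/K^2$. If $\omega_i<\tau$, it is $\tau^2/\omega_i^2-1\lesssim\nu$. By~\eqref{def:E}, the right side of~\eqref{eq:gap} is $O(n\cE)$ at $(\BW_Z,\BV_Z)$. It is then also at most $Cn\cE$ at the pair $(\BW,\BV)$ in the statement.

Comparing that pair with $(0,0)$ gives
\begin{equation}\label{eq:norm}
\gamma(\|\BW\|_F^2+\|\BV\|_F^2)\lesssim K\log K.
\end{equation}
The divergence is convex in the logits, so Jensen's inequality within each class and~\eqref{eq:Qlow} give
\begin{equation}\label{eq:small}
\sum_{k\in A}\KL(\bq_k\|\sm(\BTh\bar\bx_k))+\gamma\left(\cQ_0/\lambda+\|\BW_\perp\|_F^2+\|\BV_\perp\|_F^2\right)\lesssim\cE.
\end{equation}

\textbf{Proof of (a) and (b).} We have
\[
\|\tau^{-1}\BV\BXi\BC_A-\BW\|_F^2\le\|\BW_\perp\|_F^2+2\sum_i\left[\|\BV\bv_i-\BW\bu_i\|^2+(\omega_i/\tau-1)^2\|\BV\bv_i\|^2\right].
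\]
Here $g_i\ge1/2$ and $(\omega_i/\tau-1)^2\le1-g_i+4\|\BZ_\tau\|^2/K^2$. So (a) follows from~\eqref{def:E}, \eqref{eq:norm} and~\eqref{eq:small}. The $k$-th divergence in~\eqref{eq:small} equals $\sum_jq_k(j)(e^{\Delta_{jk}}-1-\Delta_{jk})$. Since $e^t-1-t\gtrsim\psi(t)$, $q_k(k)\gtrsim1$ and $q_k(j)\gtrsim1/K$, we obtain (b).

\textbf{Proof of (c).} Because $\psi$ grows only linearly, we must exclude large errors in a few entries. Put
\[
\widehat\BW=\sqrt{\tau\gamma}\,\BW,\qquad\widehat\BH=\sqrt{\gamma/\tau}\,\BV\BXi\BC_A,\qquad\BE=\widehat\BW^\top\widehat\BH-\BZ=\BC_K(\gamma\BTh\BXi-\BZ)\BC_A.
\]
By (a), $\|\widehat\BW-\widehat\BH\|_F^2\lesssim\cE$. For $k\in A$, the $k$-th column of $\gamma\BTh\BXi-\BZ$ equals $\beta_k^{-1}(\BDe\be_k+\bl_k-\beta_k\BZ\be_k)$, up to a multiple of $\bone_K$. By Jensen's inequality and $k_A\ge\eps K$, subtracting column means, or row means over $A$, increases $\Psi$ by at most a constant factor. So $\Psi(\BE)\lesssim\Psi(\BDe)+K\eta^2\lesssim\cE$. The columns of $\BE$ in $B$ vanish, and hence
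\begin{equation}\label{eq:huber}
\sum_k\psi(E_{kk})\lesssim\cE,\qquad\sum_{j,k}\psi(E_{jk})\lesssim K\cE.
\end{equation}
Let $s_k=\|\widehat\bw_k\|^2+\|\widehat\bh_k\|^2$. Choose $L=C\log K\ge1$ with $\|\BZ\|_\infty\le L$ and $\sum_ks_k\le KL$. Then
\[
s_k=\|\widehat\bw_k-\widehat\bh_k\|^2+2Z_{kk}+2E_{kk}\le\|\widehat\bw_k-\widehat\bh_k\|^2+2\psi(E_{kk})+4L.
\]
Call $k$ \emph{heavy} if $s_k>8L$. The last inequality shows that the heavy indices have $\sum s_k\lesssim\cE$, and so there are $O(\cE/L)$ of them. Their rows and columns contribute $O(\cE KL)$ to each of $\|\widehat\BW^\top\widehat\BH\|_F^2$ and $\|\BZ\|_F^2$. Every other entry has $|E_{jk}|\le9L$, and hence $E_{jk}^2\le11L\psi(E_{jk})$. With~\eqref{eq:huber}, this proves $\|\BE\|_F^2\lesssim\cE KL$. From $|t|\le\psi(t)+\sqrt{2\psi(t)}$ and $\cE\le K$, we also get $\sum_k|E_{kk}|\lesssim\sqrt{K\cE}$. Now (c) follows from (a), \eqref{eq:norm} and the identities
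\[
\BM-\BZ=\BE+\widehat\BW^\top(\widehat\BW-\widehat\BH),\qquad\gamma(\BTh-\BTh_Z)=\BE(\BXi\BC_A)^\dagger+\gamma\BW^\top\BV_\perp.\qedhere
\]
\end{proof}

For the data~\eqref{eq:data}, (G1) gives $\|\BXi^\top\BXi-\I\|\lesssim\nu$ w.h.p., so both assumptions on $\BXi$ hold. The next lemma controls the second term of $\eta$.

\begin{lemma}\label{lem:noise}
If $\BZ$ is a function of $\BXi\BC_A$, then w.h.p.
\[
\max_{k,i}\|\BTh_Z\bx_{ki}-\beta_k\BZ\be_k\|_\infty\lesssim\sqrt{\frac{n\log K}p}\,\max_j\|\BZ\be_j\|.
\]
\end{lemma}
\begin{proof}
The Gaussian vector $\tilde\bx_{ki}=\bx_{ki}-\gamma_k\BXi\BC_A\be_k$ is uncorrelated with $\BXi\BC_A$, and hence independent of it. Its covariance is at most $(1+\rho)\I/p\preceq n\gamma^2\I/p$. The vector to be bounded is $\BTh_Z\tilde\bx_{ki}$. Given $\BXi\BC_A$, its $j$-th entry is a centered Gaussian of variance $O(n\|\BZ\be_j\|^2/p)$. Take a union bound over the $NK\le K^{1+1/\eps}$ entries.
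\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}
The first claim in (a) follows from Lemma~\ref{lem:nc1} and (G1), because $\BH-\bar\BH\BY=\BF_\perp$ and $\|\BF\|_F\le\|\BH\|_F$.

For the rest, take $\tau=\omega_1$, so that $\BZ_\tau=0$. Then $\bl_k=a_k\be_k$, with $a_k=\log K+O(1)$ on $A$ and $a_k=0$ on $B$. Let $\BZ=\BC_A\diag(a_k/\beta_k)\BC_A$. Its entries differ from those of $\diag(a_k/\beta_k)$ by $O(\log K/K)$, and $a_k/\beta_k=(1+o(1))\gamma d_k$. Lemma~\ref{lem:noise} gives $K\eta^2\lesssim K^{-1}\log^2K+(N/p)\log^3K$. So Proposition~\ref{prop:cert} applies with
\[
\cE=K^{-c}+C\nu K\log K=o(K).
\]
Note that $\gamma\sum_kd_k\asymp K\log K$ and $\gamma^2\sum_kd_k^2\asymp K\log^2K$. Proposition~\ref{prop:cert}(c) therefore gives (b). It also gives (c), since $\cE=o(\log K)$ when $K\nu\to0$. Finally,
\[
\|\BV\BXi-\BW\|_F\lesssim\|\BV\BXi\BC_A-\tau\BW\|_F+\|\BV_\perp\|_F+\nu(\|\BW\|_F+\|\BV\|_F).
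\]
This is $o(\|\BW\|_F)$ by Proposition~\ref{prop:cert}(a) and part (b). Since $\BV\bxi_k=\gamma_k^{-1}\bar\bh_k$, the proof of (a) is complete.\qed

\subsection{Proof of Theorem~\ref{thm:law} and Corollary~\ref{cor:kernel}}
Now $\beta_k=1$ on $A$. The left side of~\eqref{eq:tau} is nonincreasing in $\tau$. The right side is increasing, and it equals $\log K+O(1)$ for $\tau=1+o(1)$. The left side vanishes at $\omega_1$, and it is at least $2\log K$ at $\omega_{k_A-1}(1-4\log K/K)$. So w.h.p.\ the solution is unique, $\tau\le\omega_1$ and $\tau=1+O(K^{-c})$. Let
\[
a=k_A^{-1}\Tr\BZ_\tau=\log\frac{K(1-\alpha_1)}{\alpha_1}=\log K+O(1),\qquad\sigma=\frac{\|\BZ_\tau\|_F}K,\qquad R_0=\frac{\|\BZ_\tau\|_F}{\sqrt{k_A}}.
\]

\begin{lemma}\label{lem:spec}
The formulas for $\chi$ in Theorem~\ref{thm:law}(c) hold. Moreover, w.h.p.:
\begin{enumerate}[(a)]
\item $a/R_0=(1+o(1))\chi(\kappa)$, $\sigma^2\asymp K^{-1}(1+\kappa)^{3/5}\log^2K\le K^{-1/3}$ and $\|\BZ_\tau\|\lesssim K\sigma^2$;
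\item the conclusion of Theorem~\ref{thm:law}(b) holds for $\BZ_\tau/\log K$;
\item $\|\BZ_\tau-a\I_A\|_\infty\le\sigma_1:=C\sigma\log K$ and $\|\BZ_\tau^2-R_0^2\I_A\|_\infty=o(R_0^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $y>0$, let $f_j(y)=\E(\mathsf t-1+y)_+^j$ for $j=1,2$, and let $f_0(y)=\PP(\mathsf t>1-y)$. As $y\to0$, direct integration gives
\[
f_1(y)\sim\frac{8\sqrt2}{15\pi}y^{5/2},\qquad f_2(y)\sim\frac47\,yf_1(y).
\]
At $y=1-\theta$ we have $f_1=1/\kappa$ and $\chi^2=f_1^2/f_2$, which gives $\chi^2\sim c_*\kappa^{-3/5}$. If $\kappa\le1$, then $\theta=-1/\kappa$, and $\E\mathsf t^2=1/4$ gives the other formula. If $\kappa>1$, then $\theta>-1$, so $(\mathsf t-\theta)_+$ has an atom at zero. In general $f_j(y)\asymp y^j\min\{1,y\}^{3/2}$ and $f_j'=jf_{j-1}$. Therefore
\begin{equation}\label{eq:reg}
\frac{yf_j'(y)}{f_j(y)}\asymp1\quad(j=1,2),\qquad\chi^{-2}\asymp\kappa(1-\theta)\asymp(1+\kappa)^{3/5}.
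\end{equation}

Write $\omega_i=1+\nu t_i$ and $\tau=1+\nu\theta'$. In the variable $t$, the Marchenko--Pastur law with ratio $\nu^2$ has density
\[
\frac{\sqrt{(1-t^2)((2+\nu t)^2-\nu^2)}}{\pi(1+\nu t)}=(1+O(\nu))\frac2\pi\sqrt{1-t^2},\qquad|t|\le1.
\]
Its consecutive quantiles differ by $O(K^{-2/3})$. By (G3), w.h.p.\ the empirical law of the $t_i$ can be coupled with it to within distance $K^{-1/2}$. So for $j=1,2$,
\begin{equation}\label{eq:sandwich}
(1-C\nu)f_j(1-\theta'-K^{-1/2})\le\frac1{k_A-1}\sum_i(t_i-\theta')_+^j\le(1+C\nu)f_j(1-\theta'+K^{-1/2}),
\end{equation}
where $f_j=0$ on $(-\infty,0]$. The eigenvalue of $\BZ_\tau/\log K$ on $\bu_i$ is $(1+O(\nu))\kappa(t_i-\theta')_+$. Since $a=\log K+O(1)$, the middle term of~\eqref{eq:sandwich} for $j=1$ is $(1+o(1))/\kappa$. Because $\kappa\le K$, we have $1-\theta\gtrsim K^{-2/5}\gg K^{-1/2}$. So~\eqref{eq:reg} forces $1-\theta'=(1+o(1))(1-\theta)$. This gives (b), as well as $\|\BZ_\tau\|\lesssim\kappa(1-\theta)\log K$. Taking $j=2$ in~\eqref{eq:sandwich} gives $R_0=(1+o(1))\chi^{-1}\log K$, and (a) follows from~\eqref{eq:reg}.

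Given the $\omega_i$, the vectors $\bu_i$ form a Haar-distributed orthonormal basis of the range of $\BC_A$. Let $\BS=\sum_i\zeta_i\bu_i\bu_i^\top$, where the $\zeta_i$ depend only on the singular values. For a fixed unit vector $\bx$ in that range, $\bx^\top\BS\bx$ has the law of $\sum_i\zeta_iG_i^2/\sum_iG_i^2$, with $G_i$ i.i.d.\ standard normal. Apply Bernstein's inequality, polarization and a union bound to the vectors $\BC_A(\be_j\pm\be_k)$. This gives, w.h.p.,
\[
\Big\|\BS-\frac{\Tr\BS}{k_A-1}\BC_A\Big\|_\infty\lesssim\frac{\log K}K\|\BS\|_F.
\]
Take $\BS=\BZ_\tau$ and $\BS=\BZ_\tau^2$. Since $a/K\lesssim\sigma$ and $\|\BZ_\tau^2\|_F\le\|\BZ_\tau\|\|\BZ_\tau\|_F\lesssim\sigma KR_0^2$, we obtain (c).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:law}]
By Lemma~\ref{lem:spec}, $\sigma_1\le K^{-c}$, so the entries of $\BZ_\tau$ are at least $-1/2$ and~\eqref{def:q} is well defined. Expanding the logarithm gives, for $k\in A$,
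\begin{equation}\label{eq:l}
l_k(k)=a+O(\sigma_1^2),\qquad l_k(j)=(\BZ_\tau)_{jk}+O(\sigma_1^2)\quad(j\ne k).
\end{equation}
The diagonal of $\BZ_\tau$ fluctuates too much for it to serve as $\BZ$, so we correct it. Let $\delta_k=(a-(\BZ_\tau)_{kk})/(2a)$ on $A$ and $\delta_k=0$ on $B$. Then $|\delta_k|\le\sigma_1/a$. Define
\[
\BZ'=(\I+\diag(\bo\delta))\BZ_\tau(\I+\diag(\bo\delta)),\qquad\BZ=\BC_A\BZ'\BC_A.
\]
For $k\in A$ we have $Z'_{kk}=a(1+\delta_k)^2(1-2\delta_k)=a+O(\sigma_1^2)$. The off-diagonal entries of $\BZ'$ are those of $\BZ_\tau$ up to $O(\sigma_1^2)$. The entries of $\BZ'\bone_A=(\I+\diag(\bo\delta))\BZ_\tau\bo\delta$ are $O(K\sigma_1^2)$, so $\|\BZ-\BZ'\|_\infty\lesssim\sigma_1^2$. In particular $\|\BZ\|_\infty\lesssim\log K$, and
\begin{equation}\label{eq:ZZ}
\|\BZ-\BZ_\tau\|_F\lesssim\sqrt K\sigma_1+K\sigma_1^2\le K^{-c}\|\BZ_\tau\|_F,\qquad\Tr\BZ=k_A(a+o(1)).
\end{equation}

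We now bound the terms in~\eqref{def:E}.
\begin{itemize}
\item We have $\|\BZ\be_j\|\lesssim\sqrt K\sigma_1$. By~\eqref{eq:l} and Lemma~\ref{lem:noise}, $\eta\lesssim\sigma_1^2+\sigma_1\sqrt{N\log K/p}\le K^{-c}\sigma$.
\item If $\omega_i<\tau$, then $\BZ_\tau\bu_i=0$, so $\bu_i^\top\BZ\bu_i=\bu_i^\top\diag(\bo\delta)\BZ_\tau\diag(\bo\delta)\bu_i$. The sum of these terms is at most $\|\bo\delta\|_\infty^2\Tr\BZ_\tau\le K\sigma_1^2$, and it is multiplied by $\nu\le K^{-\eps/2}$.
\item By Lemma~\ref{lem:spec}(a), $\|\BZ_\tau\|^2/K^2\lesssim K^{-1/3}\sigma^2$.
\item If $B\ne\emptyset$, then $\nu\le K^{-1/2}$. Since $\sigma^2\gtrsim K^{-2/5}\nu^{3/5}$, we get $\nu^2\lesssim K^{-3/10}\sigma^2$.
\end{itemize}
So Proposition~\ref{prop:cert} applies with $\cE=K^{1-c}\sigma^2$, for which $\cE K\log K=K^{-c}\log K\,\|\BZ_\tau\|_F^2$. Part (a) now follows from Proposition~\ref{prop:cert}(c), \eqref{eq:ZZ}, $\tau=1+O(K^{-c})$ and $\|(\BXi\BC_A)^\dagger-\BC_A\BXi^\top\|\lesssim\nu$. Part (b) follows from (a), Lemma~\ref{lem:spec}(b) and the Hoffman--Wielandt inequality.

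For (c), the proposition shows that $\Tr\BM$ and $\Tr(\BC_A\BM)$ both equal $(1+o(1))k_Aa$, and that $\|\BM\|_F=(1+o(1))\sqrt{k_A}R_0$. Since $1-\frac12\NC_2^2=\Tr(\BC_A\BM)/(\sqrt{k_A-1}\,\|\BM\|_F)$, Lemma~\ref{lem:spec}(a) gives both formulas. Finally, $\chi$ is continuous, is less than one, and tends to zero at infinity. So $\chi(\kappa)\to1$ exactly when $\kappa\to0$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:kernel}]
Constants may now depend on $\phi$. Consider the augmented inputs $\bx'_{ki}=(\sqrt{c_0},\sqrt{c_1}\bx_{ki},\sqrt{1-c_1}\be_{ki})$, where $\{\be_{ki}\}$ is the standard basis of $\RR^N$. Their Gram matrix is $\BG'=c_0\BJ+c_1\BX^\top\BX+(1-c_1)\I$, and $\BG'\succeq\I/2$ w.h.p. Also $\|\BX^\top\BX-\I\|_\infty\lesssim\sqrt{\log K/p}$ w.h.p., and $|\phi(t)-c_0-c_1t|\le t^2$. Hence
\[
\|\BG-\BG'\|\lesssim\frac{N\log K}p+\sqrt{\frac{\log K}p}\le K^{-1-c}.
\]
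So $\cL_{\BG}/\cL_{\BG'}=1+O(K^{-1-c})$ uniformly. Both minima are at most $N\log K$. A minimizer of $\cL_{\BG}$ is therefore within $nK^{-c}$ of optimal for the augmented inputs, and it satisfies $\BW\bone_K=0$. Since $K\sigma^2\gtrsim1$, this is within the tolerance $n\cE$ of Proposition~\ref{prop:cert}, after decreasing the exponent in $\cE=K^{1-c}\sigma^2$.

It remains to check Lemmas~\ref{lem:noise} and~\ref{lem:spec} for the augmented inputs. The matrix $\BXi'\BC_K$ has the same right singular vectors $\bu_i$, and its singular values are $h(\omega_i)$, where $h(\omega)=\sqrt{1-c_1+c_1\omega^2}$. Writing $\tau=h(1+\nu\theta')$, we get $h(\omega_i)-\tau=(c_1+o(1))\nu(t_i-\theta')$. So Lemma~\ref{lem:spec} holds with $c_1\kappa$ in place of $\kappa$. The residuals $\tilde\bx'_{ki}=\bx'_{ki}-\gamma\BXi'\BC_K\be_k$ satisfy $\BC_K\BXi'^\top\tilde\bx'_{ki}=c_1\BC_K\BXi^\top\tilde\bx_{ki}$, because the first and third blocks of coordinates contribute zero. So Lemma~\ref{lem:noise} holds as well. The proof of Theorem~\ref{thm:law}, with $B=\emptyset$, now applies unchanged.
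\end{proof}

\subsection{Generalization: Proof of Theorem~\ref{thm:test}}
Given $\BX$, a fresh sample of class $k\in A$ is Gaussian, with mean $\frac{\rho n}{1+\rho n}\bar\bx_k$ and covariance $\frac{1+\rho+\rho n}{(1+\rho n)p}\I$. After multiplying by a positive constant, it has the form $\bx=s\bxi_k+\bg$, where $\bg\sim\mathcal N(0,\I_p)$ is independent of $\BX$.

\paragraph{The Bayes classifier.} It ranks the classes in $A$ by $\langle\bxi_j,\bx\rangle-s\|\bxi_j\|^2/2$. Its pairwise error given $\BX$ is $\Phi(-s\|\bxi_k-\bxi_j\|/2)$. Note that $\Phi((1+o(1))u)=\Phi(u)+o(1)$ uniformly in $u$. Since $\|\BXi^\top\BXi-\I\|=o(1)$ w.h.p., the error is $\Phi(-s/\sqrt2)+o(1)$. The score of $k$ exceeds that of $j$ by $(1+o(1))s+\langle\bxi_k-\bxi_j,\bg\rangle$. Here $\langle\bxi_k,\bg\rangle$ is bounded in probability, and $\max_j\langle\bxi_j,\bg\rangle\le(1+o(1))\sqrt{2\log K}$ w.h.p. So $\err_{\rm top}\to0$ when $s^2\ge(2+\eps)\log K$.

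\paragraph{The trained network.} Let $\bth_j^\top$ be the $j$-th row of $\gamma\BTh$. By Theorem~\ref{thm:law}(a), there is a set $A'\subseteq A$, missing only $o(K)$ classes, on which $\|\bth_j-\BXi\BZ_\tau\be_j\|=o(R_0)$ uniformly. Lemma~\ref{lem:spec}(c) then gives
\begin{equation}\label{eq:rows}
\|\bth_j\|=(1+o(1))R_0,\qquad\|\bth_j-\bth_k\|=(\sqrt2+o(1))R_0\qquad\text{for distinct }j,k\in A'.
\end{equation}
Proposition~\ref{prop:cert}(b) gives $\Psi(\BDe)\le K^{1-c}$. Together with~\eqref{eq:l}, this shows that for all but $o(K^2)$ pairs $j,k\in A$,
\begin{equation}\label{eq:margin}
\langle\bth_k-\bth_j,\bxi_k\rangle=l_k(k)-l_k(j)+\Delta_{kk}-\Delta_{jk}=a+o(1).
\end{equation}
For a pair satisfying~\eqref{eq:rows} and~\eqref{eq:margin}, the error given $\BX$ is $\Phi(-(1+o(1))sa/(\sqrt2R_0))$. Part (a) follows from Lemma~\ref{lem:spec}(a) and Theorem~\ref{thm:law}(c).

For (b), all but $o(K)$ of the classes $k\in A'$ have a set $A_k\subseteq A'\setminus\{k\}$ of at least $k_A/2$ competitors that satisfy~\eqref{eq:margin}. By~\eqref{eq:rows}, the Sudakov--Fernique comparison with independent Gaussians and Gaussian concentration give
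\[
\max_{j\in A_k}\langle\bth_j,\bg\rangle\ge(1-o(1))R_0\sqrt{2\log K}\qquad\text{w.h.p.}
\]
On the other hand, $\langle\bth_k,\bg\rangle/R_0$ is bounded in probability, and
\[
s(a+o(1))=(1+o(1))s\chi R_0\le(1+o(1))R_0\sqrt{(2-\eps)\log K}.
\]
So w.h.p.\ some class in $A_k$ has a larger score than $k$, and $\err_{\rm top}\to1$.\qed

\end{document}
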